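# The Price of Isotonization in Open Category Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2018) choose an alarm threshold for "alien" instances from an estimated CDF that need not be monotone. Isotonic regression is the standard repair, and it never increases the uniform error. Yet in their supplementary tables it raises the false positive rate from a few percent to about one half. We determine the distribution of this rate when aliens are rare. Our main theorem gives the complete law of the isotonic regression of a Brownian bridge with any linear trend: it is the local time of another bridge, shifted and clipped at explicit random levels. From it we obtain a finite sample lower bound on the false positive rate for every anomaly detector, and an upper bound for every admissible one. Both are asymptotically attained. With alien fraction $\alpha$, the isotonized algorithm needs order $1/\alpha^2$ samples even for a perfect detector, where the original needs only $n\alpha\to\infty$. Below that sample size, its false positive rate tends to the Beta$(1/4,1/4)$ law whatever the detector. This prediction has no free parameters and agrees with both the published means and their error bars.

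## 1. Introduction

An open category detector must flag test instances from classes that it never saw in training. Consider a survey in which one specimen in a hundred belongs to a new species, and a scientist inspects every alarm. A system that flags 5% of the familiar specimens is useful. One that flags half of them is not.

Liu et al. (2018) estimate the CDF of alien anomaly scores by subtracting a multiple of the empirical CDF of a clean sample from that of a contaminated sample. They take a low quantile of the result as the threshold. They also try isotonizing the estimate first, and report that this does not help. Their tables show something stronger. With 1% aliens and an Isolation Forest, isotonization drives the mean false positive rate to about $0.5$, with an error bar of almost exactly $\pm0.080$. This happens for every sample size from 100 to 10,000.

*Why does a better estimate of the CDF give a far worse threshold, and what law does its false positive rate follow?* When aliens are rare, the error of the estimated CDF is close to a multiple of a Brownian bridge. This error is strongly correlated, so pooling neighboring values does not average it away. With a perfect detector, the original algorithm scans down from the highest score and stops before it meets this error. Isotonization lets the error over the whole range decide the threshold. A quantitative answer therefore requires the law of the isotonic regression of a Brownian bridge.

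Our first contribution is that law, as a process and for every linear trend. With no trend, the fit is distributed as a shifted bridge local time, clipped to exactly one third of its range. The key idea is to sample the path at Poisson times, which makes the law of the fit factorize across levels. One function is then left unknown. We find it by computing the mean length of the first pooled block in two ways.

Our second contribution is to carry this law back to open category detection. We bound the false positive rate for all detectors, identify the best and worst cases, and compare the predictions with the published experiments.

## 2. Related Work

Patra and Sen (2016) use isotonization to estimate the unknown component of a mixture. Monotone repairs are known to reduce estimation error (Chernozhukov et al., 2009). For strictly increasing targets they are asymptotically negligible under regularity conditions (Westling et al., 2020). Our target is flat relative to the noise. Dette et al. (2026) study flat targets for a different repair, monotone rearrangement.

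The isotonic regression of white noise is the slope of the convex minorant of Brownian motion, which is well understood (Groeneboom, 1983; Soloff et al., 2019). Our problem has one more integration, so it concerns integrated Brownian motion (McKean, 1963). On a half-line with positive drift, it is equivalent to the Burgers equation with Brownian initial velocity (Sinai, 1992). In that setting Bertoin (1998) proved that, above the starting level, the inverse of the fit has the increments of a passage time process. Valageas (2009) analyzed the leftmost block, and Burkhardt (2008) studied the associated return probability. The function $h$ in our Lemma 2 is that return probability, and we claim no novelty for its formula. Exponential increments have also been used to obtain exact results on integrated random walks (Vysotsky, 2010).

On a bounded interval, the closest work is by Majumdar, Rosso and Zoia (2010). Using Airy function propagators and a regularized path decomposition, they found that the integral of a Brownian bridge attains its maximum at a Beta$(1/4,1/4)$ time. They also treated free Brownian motion. In our terms, these results give the time at which the fit crosses the single level zero. Theorem 1 gives the joint law at all levels, including both end blocks, for every trend. To our knowledge this law, its local time representation, and the consequences for detection are new.

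## 3. Problem Setup

We use the model of Liu et al. (2018). A fixed anomaly detector has continuous score CDFs $F_0$ on nominal points and $F_a$ on aliens. We observe two independent i.i.d. samples of size $n$, one from $F_0$ and one from
$$F_m=(1-\alpha)F_0+\alpha F_a .$$
The algorithm receives an upper bound $\alpha'\in[\alpha,1]$ on $\alpha>0$ and a level $q\in(0,1)$. A threshold $\tau$ has recall $1-F_a(\tau)$ and false positive rate $1-F_0(\tau)$. The target recall is $1-q$.

Following Liu et al., the detector is *admissible* if $F_m\le F_0$, or equivalently $F_a\le F_0$. We call it *perfect* if $F_0(x_0)=1$ and $F_a(x_0)=0$ for some $x_0$, and *uninformative* if $F_a=F_0$.

For a vector, or a bounded function on an interval, $f^*$ denotes the nondecreasing least squares fit to $f$. We write $|E|$ for Lebesgue measure and $\operatorname{clip}(x;l,u)=\min\{\max\{x,l\},u\}$.

## 4. Algorithms With and Without Isotonization

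Both algorithms begin with the same two steps.

1. Sort the pooled scores as $z_1<\dots<z_{2n}$, and compute the empirical CDFs $\hat F_0$ and $\hat F_m$.
2. Compute $\hat F_a=(\hat F_m-(1-\alpha')\hat F_0)/\alpha'$ at these scores.

The *basic algorithm*, which is Algorithm 1 of Liu et al., returns the largest $z_i$ with $\hat F_a(z_i)\le q$. The *isotonized algorithm* first replaces the vector $(\hat F_a(z_i))_i$ by its fit, giving the pooled scores equal weight. Either algorithm returns $-\infty$ if no score qualifies. Clipping the fit to $[0,1]$ does not change the threshold. We write $\mathrm{FPR}^*$ for the false positive rate of the isotonized algorithm.

Isotonization does not increase the largest error at the pooled scores, so the recall guarantee of Liu et al. covers both algorithms. That guarantee places no bound on false positives.

## 5. The Isotonic Regression of a Brownian Bridge

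Let $B$ be a standard Brownian bridge, and let $I^b$ be the fit to $t\mapsto B_t+bt$ on $[0,1]$. Let $(\ell_t)$ be the local time at zero of a standard Brownian bridge, normalized as an occupation density, so that $P(\ell_1>x)=e^{-x^2/2}$. Let $A$ be independent of $\ell$, with the arcsine law Beta$(1/2,1/2)$.

**Theorem 1.** *Let $b\in\mathbb R$, put $D=\ell_1-b$, and define*
$$Y_t=\operatorname{clip}\Big(\ell_t-AD;\ -\frac{AD}{3},\ b+\frac{(1-A)D}{3}\Big),\qquad 0\le t\le1 .$$

1. *If $b\ge0$, then $I^b$ has the law of $Y$ given $\ell_1>b$.*
2. *If $b<0$, then $I^b$ is nonconstant with probability $e^{-3b^2/2}$. Given that it is nonconstant, it has the law of $Y$ given $\ell_1>2|b|$.*

The proof is in Appendix A. A constant fit equals the mean of the path, whose unconditional law is Gaussian, so the theorem also determines the law in that case.

For $b=0$, the range of the fit is distributed as $\ell_1/3$ and its maximum as $A\ell_1/3$. The maximum of $B$ is distributed as $\ell_1/2$. Thus isotonization divides the expected largest upward error by exactly three.

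Averaging over a standard normal $b$ gives the law for free Brownian motion on $[0,1]$. For example, its fit is constant with probability exactly $1/4$. Its fit exceeds zero somewhere with probability $\frac12+\frac12E\frac{A}{3-A}=\sqrt{3/8}$, which recovers a constant of Majumdar et al. (2010).

The quantity that governs false positives is
$$R(b,c)=|\{t: I^b_t>c\}| .$$
Let $p_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. Let $\nu_x(t)=(x/t)p_t(x)$ be the density of the Brownian passage time over a distance $x>0$, and put
$$g(t,y)=\int_{\max(0,-y)}^\infty\sqrt{\frac3{\pi w}}\ \nu_{y+3w}(t)\,dw .$$

**Corollary 1.** *For $b,c\ge0$, the law of $R(b,c)$ has density $g(1-x,c)\,g(x,b-c)/p_1(b)$ on $(0,1)$, and its remaining mass is at $0$. In particular, $R(0,0)$ is Beta$(1/4,1/4)$. Moreover,*
$$\psi(c):=E\,R(0,c)=E\Big[Ae^{-9c^2/(2A^2)}-c\int_{3c/A}^\infty e^{-x^2/2}\,dx\Big].$$

The proof is in Appendix B. The function $\psi$ is positive and decreases from $1/2$ to $0$.

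## 6. Finite Sample Bounds

Define
$$a=\alpha\sqrt{n/2},\qquad b=(\alpha'-\alpha)\sqrt{n/2},\qquad c=q(a+b).$$
These measure the alien fraction, its overestimate and the target level in units of the noise.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\varepsilon=C(1+a+b)^2n^{-1/4}\log n$. For every detector, the samples can be coupled with $B$ so that, with probability at least $1-C/n$,*
$$\mathrm{FPR}^*\ \ge\ R(b,c+\varepsilon)-\varepsilon ,$$
*and, if the detector is admissible, also*
$$\mathrm{FPR}^*\ \le\ R(a+b,c-\varepsilon)+\varepsilon .$$

The proof is in Appendix C. The law of the lower bound does not involve the detector, so a better detector cannot remove these false alarms. The next result shows that both bounds are sharp.

**Corollary 2.** *Fix $q$ and let $n\to\infty$, allowing $\alpha$, $\alpha'$ and the detector to vary with $n$. Suppose that $(a,b,c)$ has a finite limit $(a_0,b_0,c_0)$.*

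1. *For perfect detectors, $\mathrm{FPR}^*\to R(b_0,c_0)$ in distribution.*
2. *For uninformative detectors, $\mathrm{FPR}^*\to R(a_0+b_0,c_0)$ in distribution.*
3. *If $\alpha'\sqrt n\to0$, then $\mathrm{FPR}^*\to\mathrm{Beta}(1/4,1/4)$ in distribution for arbitrary detectors.*
4. *If $\alpha'=\alpha$, then $\liminf E\,\mathrm{FPR}^*\ge\psi(c_0)$ for arbitrary detectors, with equality for perfect ones.*

*In contrast, suppose that the detector is perfect, $\alpha'=\alpha$ and $n\alpha\to\infty$. Then the basic algorithm has false positive rate $0$ with probability tending to one, and its recall tends to $1-q$ in probability.*

The proof is in Appendix D. By part 4, reaching a mean false positive rate $\beta<1/2$ after isotonization takes asymptotically at least
$$n=\frac{2\,\psi^{-1}(\beta)^2}{q^2\alpha^2}$$
samples as $\alpha\to0$, and the constant is exact. Throughout the range $1/\alpha\ll n\ll1/\alpha^2$, a perfect detector solves the problem under the basic algorithm. After isotonization, it has the same limiting false positive rate as a detector that ignores its input.

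## 7. Comparison with Experiments

We ran no new experiments. We compare the theory with the synthetic results for $\alpha=0.01$ in the supplement of Liu et al. (2018). Those results use out-of-bag scores, whereas our theory fixes the detector, so the comparison is only approximate.

**The error bars.** The Beta$(1/4,1/4)$ law has mean $1/2$ and variance $1/6$. A 95% normal interval for the mean of 100 runs should therefore have half-width $1.96/(10\sqrt6)=0.080$. The uniform and arcsine laws would give $0.057$ and $0.069$. In the fifteen Isolation Forest settings, the reported half-widths all lie between $0.078$ and $0.081$, and the means lie between $0.458$ and $0.574$. Under the Beta law, about 31% of runs have a false positive rate above $0.9$.

**The dependence on $q$.** For $n=10{,}000$ we have $c\approx0.71q$. The prediction $\psi(c)$, evaluated numerically, lies inside all six reported intervals.

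| $q$ | Basic, Isolation Forest | Isotonized, Isolation Forest | Isotonized, LODA | $\psi(c)$ |
|---|---|---|---|---|
| 0.02 | 0.065 | 0.520 ± 0.080 | 0.444 ± 0.075 | 0.48 |
| 0.05 | 0.054 | 0.495 ± 0.081 | 0.413 ± 0.074 | 0.46 |
| 0.10 | 0.012 | 0.458 ± 0.080 | 0.359 ± 0.072 | 0.41 |

For $q=0.05$, the limiting formula still gives about $0.06$ at two million samples.

## 8. Summary

We have found the law of the isotonic regression of a Brownian bridge, and used it to measure the cost of isotonization in open category detection. The repair can reduce the expected upward error of the estimated CDF threefold while making its low quantiles useless as thresholds.

If a legal CDF is required, one can instead clip the lower envelope $\min_{j\ge i}\hat F_a(z_j)$ to $[0,1]$. This also never increases the largest error, and it returns exactly the threshold of the basic algorithm.

Our statistical results concern rare aliens and equal weights. The factor three comes from squared error, and we do not know the corresponding law for other losses or weights.

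## Appendix A. Proof for Theorem 1

We use three standard facts (Barlow et al., 1972).

- **(F1)** Fitting preserves pointwise order and commutes with adding a constant and with positive scaling. It is a contraction in the uniform norm and in $L^2$. Fitting a vector is the same as fitting the corresponding function with equal steps.
- **(F2)** $f^*$ is the right derivative of the greatest convex minorant of $t\mapsto\int_0^tf$. Hence $\inf f^*=\inf_{t>0}t^{-1}\int_0^tf$. If the latter infimum is attained, its largest minimizer is $|\{f^*=\inf f^*\}|$. For a vector or a continuous function, $\inf f^*$ is at most the first value of $f$, and $\sup f^*$ is at least the last.
- **(F3)** If a vector is cut where its fit strictly increases, the two parts of the fit are the fits of the two parts. Conversely, if the concatenation of several fits is nondecreasing, it is the fit of the concatenated vectors.

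Let $P^T_{u,v}$ be the law of a Brownian bridge $V$ from $u$ to $v$ on $[0,T]$. We randomize the duration by setting
$$Q_{u,v}=\int_0^\infty p_T(v-u)\,P^T_{u,v}\,dT .$$
We write $Q[X;E]$ for the integral of $X$ over the event $E$. For $k>0$,
$$Q_{u,v}[e^{-k^2T/2}]=\int_0^\infty e^{-k^2T/2}p_T(v-u)\,dT=k^{-1}e^{-k|v-u|}. \tag{1}$$

Put $I=V^*$, $m=\inf I$ and $M=\sup I$. Call a level $y\notin\{u,v\}$ *regular* if, $Q_{u,v}$-almost everywhere, $m\ne y$, $M\ne y$ and $|\{I=y\}|=0$. A finite measure has only countably many atoms, so weighting by $e^{-T}$ shows that all but countably many levels are regular. When $u=v=0$, the irregular set is invariant under scaling, so every $y\neq0$ is regular.

Take levels $y_1<\dots<y_r$, with $y_0=-\infty$ and $y_{r+1}=\infty$, and numbers $k_0,\dots,k_r>0$. Define $T_j=|\{y_j<I\le y_{j+1}\}|$ and
$$Z=Q_{u,v}\Big[\exp\Big(-\tfrac12\sum_{j=0}^r k_j^2T_j\Big);\ m\le y_1,\ M>y_r\Big].$$
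Finally, put
$$h(w)=Q_{0,0}[e^{-T/2};\,m\le-w],\qquad \gamma_k(x)=k^{-1/2}e^{-kx}h(-kx).$$
Note that $h(w)=1$ for $w\le0$.

### A.1. Factorization across levels

**Lemma 1.** *For regular levels,*
$$Z=\gamma_{k_0}(y_1-u)\ \prod_{j=1}^{r-1}e^{-k_j(y_{j+1}-y_j)}\ \gamma_{k_r}(v-y_r). \tag{2}$$

*Proof.* **Discretization.** Take $\rho>\max_jk_j^2/2$, and put $\kappa=\sqrt{2\rho}$ and $\zeta_k=1-k^2/(2\rho)$. Sample $V$ at $0$, at $T$, and at the $N$ points of an independent Poisson process of rate $\rho$ in $(0,T)$. This gives a vector $x=(x_0,\dots,x_{N+1})$ with $x_0=u$ and $x_{N+1}=v$. Integrating out the time gaps by (1), we see that $(N,x_1,\dots,x_N)$ has density
$$\rho^N\prod_{i=0}^N\kappa^{-1}e^{-\kappa|x_{i+1}-x_i|}. \tag{3}$$
Let $N_j$ count the entries of $x^*$ in $(y_j,y_{j+1}]$, and let
$$Z^\rho=Q_{u,v}\Big[\prod_j\zeta_{k_j}^{N_j};\ N_0\ge1,\ N_r\ge1\Big].$$

Fix the path and let $\rho\to\infty$. In probability, $N/\rho\to T$, and the function on $[0,T]$ with equal steps and values $x$ converges uniformly to $V$. By (F1), its fit converges uniformly to $I$. For regular levels and almost every path, it follows that $N_j/\rho\to T_j$ and that the indicator converges. The conditional expectation given the path is at most $\exp(-T\min_jk_j^2/2)$. Dominated convergence gives $Z^\rho\to Z$.

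**Exact product form.** By (F3), the vectors counted in $Z^\rho$ correspond bijectively to lists of pieces $\xi^0,\dots,\xi^r$ in which the fit of $\xi^j$ lies in $(y_j,y_{j+1}]$. The first piece starts at $u$, the last ends at $v$, and the others may be empty.

Let $i<j$ index consecutive nonempty pieces. Let $s$ be the last entry of $\xi^i$ and $s'$ the first entry of $\xi^j$. By (F2), $s\le y_{i+1}\le y_j<s'$. The step between the pieces is therefore upward, and
$$e^{-\kappa|s'-s|}=e^{-\kappa(y_{i+1}-s)}\prod_{i<l<j}e^{-\kappa(y_{l+1}-y_l)}\ e^{-\kappa(s'-y_j)} .$$

For a nonempty vector $\xi$ of length $d$, put $\pi_k(\xi)=\zeta_k^{d}\prod_{i=1}^{d-1}\kappa^{-1}e^{-\kappa|\xi_{i+1}-\xi_i|}$. In the next display, $\int$ sums over $d\ge1$ and integrates each unpinned entry against $\rho\,d\xi_i$. Define
$$\begin{aligned}
G_k(y-u)&=\kappa^{-1/2}\int_{\xi_1=u,\ \xi^*\le y}\pi_k(\xi)\,e^{-\kappa(y-\xi_d)},\\
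K_k(y'-y)&=e^{-\kappa(y'-y)}+\kappa^{-1}\int_{y<\xi^*\le y'}\pi_k(\xi)\,e^{-\kappa(\xi_1-y)-\kappa(y'-\xi_d)},\\
\tilde G_k(v-y)&=\kappa^{-1/2}\int_{\xi_d=v,\ \xi^*>y}\pi_k(\xi)\,e^{-\kappa(\xi_1-y)} .
\end{aligned}$$
By translation invariance, these depend only on the indicated differences. Reversing and negating $\xi$ shows that $\tilde G_k=G_k$ away from zero, because a fitted value equals $y$ only on a null set. The number of steps between pieces is one more than the number of nonempty middle pieces, which accounts for the powers of $\kappa$. Thus (3) and Tonelli's theorem give
$$Z^\rho=G_{k_0}(y_1-u)\prod_{j=1}^{r-1}K_{k_j}(y_{j+1}-y_j)\ G_{k_r}(v-y_r). \tag{4}$$
This holds whenever $y_1\ne u$ and $y_r\ne v$.

**Identifying the factors.** Take all $k_j=k$ and $u<y_1\le y_r<v$. By (F2), the conditions $N_0,N_r\ge1$ then hold automatically, so
$$Z^\rho=Q_{u,v}[\zeta_k^{N+2}]=\zeta_k^2\,k^{-1}e^{-k(v-u)} .$$
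Choosing $r=1$ and $y_1=(u+v)/2$ gives $G_k(x)=\zeta_kk^{-1/2}e^{-kx}$ for $x>0$. Choosing $r=2$ then gives $K_k(x)=e^{-kx}$.

Next take $u=v=0$, $r=1$ and $y_1=-w<0$. By (4) and Brownian scaling,
$$G_k(-w)\,G_k(w)\to Q_{0,0}[e^{-k^2T/2};\,m\le-w]=k^{-1}h(kw).$$
Hence $G_k(x)\to\gamma_k(x)$ for every $x\ne0$. Letting $\rho\to\infty$ in (4) proves (2). ∎

### A.2. The factor three

**Lemma 2.** *For $w\ge0$, $\ h(w)=\int_w^\infty\sqrt{3/(\pi x)}\,e^{-3x}\,dx$.*

*Proof.* Take $u=0<v$, so that $M>0$. Put $W=-m$ and $\sigma(y)=|\{I\le y\}|$. Let $\theta=\sigma(m)$ be the length of the first block. Let $0<w\le w'$, with $-w$ and $-w'$ regular. Lemma 1, with one or two levels, gives
$$Q_{0,v}\big[e^{-l^2\sigma(-w)/2-k^2(T-\sigma(-w))/2};\ W\ge w'\big]=(kl)^{-1/2}e^{-kv}e^{(l-k)w}h(lw') \tag{5}$$
for all $k,l>0$. The left side is smooth in $l$, so $h$ is smooth on $(0,\infty)$.

By symmetry and Blumenthal's zero-one law, integrated Brownian motion is negative at arbitrarily small times. The same holds for an integrated bridge, by local absolute continuity. Hence $h(0+)=1$. Also $h(\infty)=0$, so $\chi=-h'$ is a probability density on $(0,\infty)$. Setting $l=k$ in (5) gives
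$$Q_{0,v}[e^{-k^2T/2};\,W\in dw]=e^{-kv}\chi(kw)\,dw. \tag{6}$$
Fix a continuous $\phi$ with compact support in $(0,\infty)$. We compute $Q_{0,v}[e^{-T/2}\theta\phi(W)]$ twice.

**First computation.** Cover the support of $\phi$ by a fine grid $w_1<w_2<\cdots$ of positive numbers with each $-w_i$ regular. With $k=1$, subtract (5) at $(w_i,w_{i+1})$ from (5) at $(w_i,w_i)$, multiply by $\phi(w_i)$, and sum over $i$. As the mesh shrinks, the grid point with $w_i\le W<w_{i+1}$ satisfies $\sigma(-w_i)\to\theta$, by right continuity of $\sigma$. Dominated convergence gives
$$Q_{0,v}\big[e^{-T/2-(l^2-1)\theta/2}\phi(W)\big]=e^{-v}\int\phi(w)\,l^{1/2}e^{(l-1)w}\chi(lw)\,dw .$$
Differentiating at $l=1$ yields
$$Q_{0,v}[e^{-T/2}\theta\phi(W)]=e^{-v}\Lambda,\qquad \Lambda=-\int\phi(w)\big(\tfrac12\chi+w\chi+w\chi'\big)\,dw. \tag{7}$$

**Second computation.** For fixed $T$, write $V_t=B^T_t+vt/T$, where $B^T$ is a bridge from $0$ to $0$. By (F2),
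$$W=\max_{0\le t\le T}\Big(-\frac1t\int_0^tB^T_s\,ds-\frac{vt}{2T}\Big),$$
where the expression is $0$ at $t=0$. So $W$ is a convex Lipschitz function of $v$. When $W>0$, the time $\theta$ is a maximizer, and hence $\partial_vW=-\theta/(2T)$ wherever the derivative exists. Put $\bar\phi(w)=\int_0^w\phi$. Since $\partial_vp_T(v)=-vp_T(v)/T$, for almost every $v$ we have
$$\partial_v\big[T\,p_T(v)\,\bar\phi(W)\big]=-p_T(v)\big[v\bar\phi(W)+\tfrac12\theta\phi(W)\big]. \tag{8}$$

Let $J(k)=\int\bar\phi(x/k)\chi(x)\,dx$. By (6),
$$Q_{0,v}[e^{-k^2T/2}\bar\phi(W)]=k^{-1}e^{-kv}J(k).$$
Differentiating at $k=1$ gives
$$Q_{0,v}[Te^{-T/2}\bar\phi(W)]=e^{-v}\big((1+v)J(1)-J'(1)\big).$$
Now integrate (8) over any compact interval of positive $v$, take expectations, and integrate against $e^{-T/2}dT$. Fubini's theorem applies because $\theta\le T$ and $\phi,\bar\phi$ are bounded. Since the interval is arbitrary,
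$$e^{-v}\big(J'(1)-vJ(1)\big)=-e^{-v}\big(vJ(1)+\Lambda/2\big).$$
Therefore $\Lambda=-2J'(1)=2\int w\phi(w)\chi(w)\,dw$.

Comparing with (7) for all $\phi$ gives $w\chi'=-(\frac12+3w)\chi$. The only probability density that solves this equation is $\sqrt{3/(\pi w)}\,e^{-3w}$. ∎

### A.3. Identifying the process

Take $u=0$ and $v=b$. Define a second measure $\tilde Q$ on pairs $(T,I)$ as follows.

1. Choose $w_0,w_1>0$ according to the measure $3\,dw_0\,dw_1/(\pi\sqrt{w_0w_1})$, restricted to $-w_0<b+w_1$.
2. Run a Brownian motion from $-3w_0$ until the time $T$ at which it first reaches $b+3w_1$.
3. Let $I$ be its running maximum, clipped to $[-w_0,\,b+w_1]$.

Here $m=-w_0$ and $M=b+w_1$. Fix $w_0,w_1$ with $m\le y_1$ and $M>y_r$. Then $T_0,\dots,T_r$ are independent passage times over the distances
$$y_1+3w_0,\quad y_2-y_1,\quad\dots,\quad y_r-y_{r-1},\quad b-y_r+3w_1 .$$
A passage time over a distance $x$ has Laplace transform $e^{-kx}$ at $k^2/2$. By Lemma 2,
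$$\int_{\max(0,-x)}^\infty\sqrt{\frac3{\pi w}}\,e^{-k(x+3w)}\,dw=\gamma_k(x).$$
Hence (2) also holds under $\tilde Q$.

These identities determine the measure on $\{m<M\}$. To see this, fix a grid of regular levels and cells $i<j$. The event that $m$ lies in cell $i$ and $M$ in cell $j$ has indicator
$$(1\{m\le y_{i+1}\}-1\{m\le y_i\})\,(1\{M>y_j\}-1\{M>y_{j+1}\}).$$
On this event only $T_i,\dots,T_j$ can be nonzero, so we may set $k_l=k_i$ for $l<i$ and $k_l=k_j$ for $l>j$. The Laplace transform of $(T_0,\dots,T_r)$ on the event is then a signed sum of at most four quantities of the form $Z$. So this vector has the same law under both measures, on the event that $m$ and $M$ lie in different cells. The vector determines $T$ and the cell containing $I_t$ for almost every $t$. Letting the grids increase to a dense set, we conclude that $\tilde Q$ is the law of $(T,I)$ under $Q_{0,b}$ restricted to $\{m<M\}$.

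### A.4. Fixing the duration

Substitute $w_0=AD/3$ and $w_1=(1-A)D/3$, and put $L=b+D$. The measure in step 1 becomes
$$\frac{dA}{\pi\sqrt{A(1-A)}}\,dL\qquad\text{on } L>b^\dagger:=\max(b,-2b).$$
The running maximum in step 3 is $S-AD$, where $S$ is the running maximum of a Brownian motion started at $0$ and stopped at $L$.

We use two classical results (Revuz and Yor, 1999, Chapters VI and XII). First, by Lévy's theorem, the running maximum of Brownian motion has the same law as its local time at zero. Second, if Brownian motion is stopped when that local time reaches $L$, and its law is integrated against $dL$ on $(0,\infty)$, the result is $Q_{0,0}$.

Let $Y^{(T)}$ be defined like $Y$, with $\sqrt T\ell$ in place of $\ell$. Let $\Psi$ be a bounded continuous functional on $L^2[0,1]$ that vanishes on constants. After rescaling time to $[0,1]$, Section A.3 and these two results give, for almost every $T$,
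$$p_T(b)\,E\,\Psi\big((\sqrt TB_t+bt)^*\big)=p_T(0)\,E\big[\Psi(Y^{(T)});\ \sqrt T\ell_1>b^\dagger\big].$$
Both sides are continuous in $T$, by (F1), dominated convergence and the absence of atoms in $\ell_1$. So equality holds at $T=1$. Such functionals determine finite measures on the open set of nonconstant functions. Hence
$$P(I^b\in\cdot\,,\ I^b\text{ nonconstant})=e^{b^2/2}\,P(Y\in\cdot\,,\ \ell_1>b^\dagger).$$
The right side has total mass $1$ if $b\ge0$, and $e^{-3b^2/2}$ if $b<0$. ∎

## Appendix B. Proof for Corollary 1

We use the representation in Theorem 1. Given $\ell_1>b$, the variable $L=\ell_1$ has density $\nu_L(1)/p_1(b)$ on $(b,\infty)$. By the substitution in Section A.4, the pair $(w_0,w_1)$ has density
$$\frac{3}{\pi\sqrt{w_0w_1}}\cdot\frac{\nu_L(1)}{p_1(b)},\qquad L=b+3w_0+3w_1 .$$
If $b+w_1\le c$, then $R=0$. Otherwise, $1-R$ is the time at which $\ell$ passes $\lambda=c+3w_0$.

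By the classical results in Section A.4, the inverse of $\ell$, given $L$, is the Brownian passage time process conditioned to equal $1$ at level $L$. Thus $R$ has conditional density $\nu_\lambda(1-x)\,\nu_{L-\lambda}(x)/\nu_L(1)$, where $L-\lambda=b-c+3w_1$. Multiplying the two densities and integrating over $w_0>0$ and $w_1>\max(0,c-b)$ gives the stated density.

By scaling, $g(t,0)$ is proportional to $t^{-3/4}$. When $b=c=0$ there is no atom, so we obtain the Beta law.

The conditioned passage time process has exchangeable increments, so the conditional mean of $R$ is $1-\lambda/L$. For $b=0$, replacing $1-A$ by $A$ gives
$$\psi(c)=E[A-c/L;\ AL>3c].$$
Integrating against the density $Le^{-L^2/2}$ finishes the proof. ∎

## Appendix C. Proof for Theorem 2

Below, $C'$ denotes an absolute constant that may change from line to line. Komlós, Major and Tusnády (1975) couple the empirical CDF $\hat U$ of $n$ uniform variables with a Brownian bridge $B'$ so that, for absolute constants $C_1,C_2,C_3>0$ and all $x>0$,
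$$P\Big(\sup_t\big|\sqrt n(\hat U(t)-t)-B'_t\big|>\frac{C_1\log n+x}{\sqrt n}\Big)\le C_2e^{-C_3x}.$$
Apply this independently to the two samples, obtaining bridges $B^0$ and $B^m$. Then $B=(B^m-B^0)/\sqrt2$ is a standard bridge.

Let $\eta=\alpha+C'\sqrt{\log n/n}$. By Gaussian maximal bounds and a union bound over intervals of length $\eta$, the following hold for $j\in\{0,m\}$ with probability at least $1-C'/n$:
$$\big\|\sqrt n(\hat F_j-F_j)-B^j\circ F_j\big\|_\infty\le \frac{C'\log n}{\sqrt n},\qquad \|B^j\|_\infty\le C'\sqrt{\log n},$$
$$\sup_{|s-t|\le\eta}|B^j_s-B^j_t|\le C'\sqrt{\eta\log n}.$$

Work on this event, and put $z(t)=z_{\lceil2nt\rceil}$ with $z_0=-\infty$. We have $\frac12(\hat F_0+\hat F_m)(z_i)=i/(2n)$ and $\|F_m-F_0\|_\infty\le\alpha$. So, if the constant in $\eta$ is large enough,
$$|F_j(z(t))-t|\le\eta\qquad\text{for all } t\in[0,1],\ j\in\{0,m\}. \tag{9}$$

The definition of $\hat F_a$ gives
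$$(a+b)\hat F_a=\sqrt{n/2}\,\big[(\hat F_m-F_m)-(1-\alpha')(\hat F_0-F_0)\big]+bF_0+aF_a .$$
Let $f(t)=(a+b)\hat F_a(z(t))$. Then
$$\big|f(t)-B_t-bt-aF_a(z(t))\big|\le C'\Big(\frac{\log n}{\sqrt n}+\sqrt{\eta\log n}+\alpha'\sqrt{\log n}\Big)+b\eta\le\frac\varepsilon2 . \tag{10}$$
The last step uses $\alpha\le\alpha'=(a+b)\sqrt{2/n}$ and holds for large enough $C$. For the same reason, $(1+a)\eta\le\varepsilon/2$.

The isotonized threshold is $z(t_0)$, where $1-t_0=|\{f^*>c\}|$. By (9),
$$\big|\,\mathrm{FPR}^*-|\{f^*>c\}|\,\big|\le\eta. \tag{11}$$

Since $F_a\ge0$, (10) and (F1) give $f^*\ge I^b-\varepsilon$. With (11), this proves the lower bound. For an admissible detector, $F_a(z(t))\le F_0(z(t))\le t+\eta$. Hence $f^*\le I^{a+b}+\varepsilon$, which proves the upper bound. ∎

## Appendix D. Proof for Corollary 2

Fix $s\ge0$ and a level $y$. In Theorem 1 with trend $s$, each of the three arguments of the clip has a continuous law, because $A$ is independent of $\ell$ and $D>0$. By Fubini's theorem, $|\{I^s=y\}|=0$ almost surely. Hence the map $(\varphi,y')\mapsto|\{\varphi>y'\}|$ on $L^2\times\mathbb R$ is almost surely continuous at $(I^s,y)$.

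In the notation of Appendix C, $\varepsilon$ and $\eta$ tend to zero. By (11) and the $L^2$ contraction in (F1), it suffices for parts 1 to 3 to identify the $L^2$ limit of the term $aF_a(z(t))$ in (10).

1. For a perfect detector, $F_a(z(t))>0$ forces $F_0(z(t))=1$, and so $t\ge1-\eta$ by (9). The term has norm at most $a\sqrt\eta$, which tends to zero.
2. For an uninformative detector, the term converges uniformly to $a_0t$, by (9).
3. If $\alpha'\sqrt n\to0$, then $a_0=b_0=c_0=0$, and the term is at most $a\to0$. Now apply Corollary 1.

Part 4 follows from the lower bound of Theorem 2, the continuity above, part 1 and bounded convergence.

Finally, consider the basic algorithm with a perfect detector and $\alpha'=\alpha$. For $x\ge x_0$ we have $\hat F_a(x)=1-(1-\hat F_m(x))/\alpha$. This is nondecreasing in $x$, with mean $F_a(x)$ and variance at most $1/(n\alpha)$. For small $\delta>0$, choose $x_1<x_2<x_3$ at which $F_a$ equals $q-2\delta$, $q-\delta$ and $q+\delta$. By Chebyshev's inequality, with probability tending to one,
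$$\hat F_a(x_1)<\hat F_a(x_2)\le q<\hat F_a(x_3).$$
The first inequality shows that some score lies in $(x_1,x_2]$. The threshold therefore lies in $(x_1,x_3)$. Its false positive rate is $0$, and its recall is within $2\delta$ of $1-q$. ∎
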